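# Jump-Weighted Regression Achieves the Optimal Misspecification Error in Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighting the regression step of value iteration by the next-state variance is the standard way to reduce sampling error in linear Markov decision processes (MDPs). We ask what weighting can do about model error. Consider a discounted MDP with effective horizon $H$, and a $d$-dimensional linear model whose error on any event of probability $u$ is at most $\omega(u)$. We show that the best suboptimality attainable with polynomially many calls to a generative model is, up to logarithmic factors and the trivial cap $H$,

$$\sqrt d\,H^{5/4}\max_{1/H\,\le\, u\,\le\,\min\{1,\,d^2/H\}}\frac{\omega(u)}{u^{3/4}}.$$

For likelihood-ratio error $\nu$ in $L_q$ and $H\le d^2$, this equals $\sqrt d\,H^{1+\max\{1/q,\,1/4\}}\nu$, with a phase transition at $q=4$. Variance weights miss the optimal rate for every $q>2$. We attain it with Jump-Weighted Least-Squares Value Iteration (JWLS-VI), whose weights are built from the $3/4$ power of the probability that the value jumps. The same algorithm is optimal for every $\omega$, and its sample complexity is nearly minimax optimal for accuracies $\varepsilon\le\sqrt H$.

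## 1 Introduction

Value-based reinforcement learning (RL) with features fits Bellman backups on a few state-action pairs and extrapolates to the rest. Kitamura et al. (2023) showed that this extrapolation can be steered. Their weighted Kiefer–Wolfowitz (KW) theorem gives, for any positive function $f$, a small design whose extrapolation error bound is proportional to $f$. They take $f$ close to the standard deviation of the optimal next-state value, and obtain an $\varepsilon$-optimal policy from $\widetilde O(d^2H^3/\varepsilon^2)$ samples.

However, that analysis concerns exactly linear MDPs, whereas its practical offshoot, Deep Variance Weighting, runs on imperfect representations. The weighted KW theorem is deterministic, so it applies to bias as well as noise. This suggests a question: *How much misspecification error can weighting remove, and is the variance the right weight for removing it?*

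In Section 4, we give two negative answers and the tool behind a positive one. Variance weights can lose $\nu H^{3/2}$ even when every transition probability has relative error at most $\nu$ and $d=5$. Moreover, no algorithm beats the rate in the abstract.

The exponent $3/4$ has a short explanation. A random walk over $k$ value levels that crosses them once per horizon moves with probability $u\approx k^2/H$. A relative bias $\omega(u)/u$ in its moves changes the value by $Hk$ times that bias. The levels must share $d$ features, so extrapolation amplifies the bias by $\sqrt{d/k}$. The product is $\sqrt d\,H^{5/4}\omega(u)/u^{3/4}$. Our *total jump lemma*, which replaces the total variance technique, is what shows that nothing worse can happen.

In Section 5, we turn the lemma into JWLS-VI. The algorithm splits each backup by jump size and runs weighted regressions on the pieces. Its tuning depends on the target accuracy but not on how misspecification is measured.

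## 2 Related Work

**Table 1.** Optimal suboptimality $\mathcal E$, up to logarithms and capped at $H$, when each row of the kernel $P$ is within $\nu$ of a linear model $P^\circ$ (Corollary 5.3). For linear rewards, the guarantee of Weisz et al. (2022) gives $\widetilde O(\sqrt dH^2\nu)$ in every row.

| Distance | $\mathcal E$ |
|---|---|
| $\ell_1$ | $\sqrt d\,H^2\nu$ |
| Hellinger, $\sqrt{\mathrm{KL}}$, or $\sqrt{\chi^2}$ | $\sqrt d\,H^{3/2}\nu$ |
| $L_q$, $1\le q\le4$ | $\sqrt d\,H^{1+1/q}\nu$ |
| $L_q$, $4\le q\le\infty$, $H\le d^2$ | $\sqrt d\,H^{5/4}\nu$ |
| $L_q$, $4\le q\le\infty$, $H\ge d^2$ | $d^{1-2/q}H^{1+1/q}\nu$ |

**Misspecified Linear Models.** Du et al. (2020) and Lattimore et al. (2020) showed that a $\sqrt d$ amplification of uniform error is unavoidable with few queries. Jin et al. (2020) and Vial et al. (2022) treat total-variation error in linear MDPs. Weisz et al. (2022) obtain the optimal suboptimality $\widetilde O(\sqrt dH\epsilon)$ when all action-value functions are $\epsilon$-close to linear, and need only local access to the simulator. Kernel error $\nu$ gives $\epsilon\le H\nu$, so the first row of Table 1 is essentially known. To our knowledge, the other rows and the general formula are new. Our lower bound uses the nearly orthogonal features of these works, and chains independent hard problems as Zanette et al. (2020) do.

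**Finer Error Measures.** Liu et al. (2024) let the error scale with suboptimality gaps, and Amortila et al. (2023) find optimal approximation factors for off-policy evaluation. We let the error scale with the probability of the event concerned. For two *given* chains, the chain rule for KL divergence and the entrywise bounds of O'Cinneide (1993) already improve on total variation. Neither accounts for extrapolation from a few queries.

**Horizon Dependence.** Variance-weighted regression (Zhou et al., 2021; Kitamura et al., 2023) relies on the total variance technique of Azar et al. (2013). Zhang et al. (2024) use low rank to obtain horizon-free regret in exactly linear MDPs. Our outer loop adapts the monotone, variance-reduced value iteration of Sidford et al. (2018).

## 3 Preliminaries

Consider an MDP $(\mathcal X,\mathcal A,\gamma,r,P)$ with known reward $r\in[-1,1]$ and known features $\phi:\mathcal X\times\mathcal A\to\mathbb R^d$. The sets $\mathcal X$ and $\mathcal A$ are finite, and no upper bound depends on their sizes. A query at $z=(x,a)$ returns a sample from $P(\cdot|z)$. We count queries and not computation.

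Let $H=(1-\gamma)^{-1}\ge2$, $h=1/H$, and $L=\lceil\log_2H\rceil$. The loss of a policy is $\|v_*-v_\pi\|_\infty$. A function of states is also read as a function of pairs through $v(z)=v(x)$. For a given policy and initial state, write

$$\mathbb S[g]=\mathbb E\sum_{t\ge0}\gamma^tg(z_t).$$

The letters $c,C$ denote positive universal constants, and $\widetilde O$ hides logarithms of $d,H,1/\varepsilon,1/\delta$.

### 3.1 Misspecified Linear MDP

A *profile* is a nondecreasing function $\omega:[0,1]\to[0,\infty)$ such that $\omega(u)/u$ is nonincreasing.

**Assumption 3.1 ($\omega$-linear MDP).** There is a possibly signed kernel $P^\circ(y|z)=\phi(z)^\top\mu(y)$ such that, for all $z$ and $B\subseteq\mathcal X$,

$$\sum_{y\in B}|P(y|z)-P^\circ(y|z)|\le\omega(P(B|z)).$$

The $L_q$ distance in Table 1 is the $L_q(P(\cdot|z))$ norm of $P^\circ/P-1$, where $P^\circ\ll P$. By Hölder's inequality, distance $\nu$ gives the profile $\nu u^{1-1/q}$.

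The critical profile, and the size of $\omega$ relative to it, are

$$\psi(u)=\max\{h,\ h^{1/4}u^{3/4},\ u/\sqrt d\}\quad(u\ge0),\qquad \zeta(\omega)=\sup_{u\in[0,1]}\frac{\omega(u)}{\psi(u)}.$$

The function $\psi$ is constant below $h$ and linear above $d^2h$. The supremum is therefore attained on $[h,\min\{1,d^2h\}]$, and the rate in the abstract equals $\sqrt dH\zeta(\omega)$. We will use that $\psi(tu)\le t\psi(u)$ for $t\ge1$, and that

$$\text{on }u\ge h:\qquad \sqrt{hu}\le\psi(u)\le u,\qquad \psi(u)/\sqrt u\ \text{ is nondecreasing}.\tag{1}$$

### 3.2 Weighted Design

Let $Z$ be a nonempty set of pairs and $f:Z\to(0,\infty)$. We apply the weighted KW theorem (Kitamura et al., 2023, Theorem 4.1) in the span of $\phi(Z)$. It gives a distribution $\rho$ on at most $u_{\mathcal C}=4d\log\log(d+4)+28$ *core pairs* of $Z$ such that

$$\phi(z)^\top G^{-1}\phi(z)\le2d\,f(z)^2\ \text{ on }Z,\qquad G=\sum_z\rho(z)\frac{\phi(z)\phi(z)^\top}{f(z)^2}.\tag{2}$$

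For responses $Y$ on the core pairs, let $\Pi Y=\phi^\top\hat\theta$, where $\hat\theta$ minimizes $\|(Y-\phi^\top\theta)/f\|_{L_2(\rho)}$. Least squares is an orthogonal projection, so $\|\hat\theta-\theta\|_G\le\|(Y-\phi^\top\theta)/f\|_{L_2(\rho)}$ for every $\theta$. Cauchy–Schwarz then gives

$$|\Pi Y-\phi^\top\theta|\le\sqrt{2d}\,f\,\big\|(Y-\phi^\top\theta)/f\big\|_{L_2(\rho)}\quad\text{on }Z.\tag{3}$$

Keeping the $L_2$ norm in (3), rather than a maximum, is what lets several value levels share the dimension.

## 4 Weighted Regression under Misspecification

### 4.1 Negative Result for Variance Weights

The WLS-MDVI algorithm of Kitamura et al. (2023) starts from $s_0=v_0=0$. With exact expectations and a parameter $\alpha\in[0,1)$, it iterates

$$s_k=\Pi(r+\gamma Pv_{k-1})+\alpha s_{k-1},\qquad v_k=\max_as_k-\alpha\max_as_{k-1}.$$

Its output plays the policies greedy for $s_K,s_{K-1},\dots$ in turn.

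**Proposition 4.1.** *Let $R\ge1$ and $0<\nu\le1/2$. There is an MDP within $L_\infty$ distance $\nu$ of a five-dimensional linear MDP with the following property. For every $f$ with $\max f\le R\min f$, every design satisfying (2), every $\alpha$, and every $K\ge H+1$, WLS-MDVI loses at least $\min\{\nu H^2/(30R),\,H/2\}$.*

Unweighted regression has $R=1$ and loses order $\nu H^2$. The variance weights of Kitamura et al. lie in $[\sqrt H,H]$ and lose order $\nu H^{3/2}$. By Table 1, the latter is suboptimal for every $q>2$. The proof is in Appendix A.

### 4.2 Negative Result for All Algorithms

**Theorem 4.2 (Lower bound).** *Let $d\ge4$ and let $\omega$ be any profile. For every algorithm making at most $N$ queries, there is an $\omega$-linear MDP with $\lceil8(N+H)\rceil$ actions on which, with probability at least $3/4$, its loss is at least*

$$c\,H\min\left\{1,\ \zeta(\omega)\sqrt{\frac d{\log(N+H)}}\right\}.$$

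*This holds even if each query reveals the whole row $P(\cdot|z)$ and the output policy is randomized and history-dependent.*

The proof is in Appendix B.

### 4.3 Positive Result: The Total Jump Lemma

Fix $v:\mathcal X\to[0,1]$. At level $\ell\ge0$, put $s_\ell=2^{-\ell}$ and assign state $x$ to the *cell* $i_\ell(x)=\lfloor v(x)/s_\ell\rfloor\in\{0,\dots,2^\ell\}$. Let $\mathbf 1_{\ell,i}$ be the indicator of cell $i$. Define the jump probability and its floor by

$$J_\ell(x,a)=P\big(\{y:|i_\ell(y)-i_\ell(x)|\ge2\}\,\big|\,x,a\big),\qquad\eta_\ell=h/s_\ell.$$

**Lemma 4.3 (Total jump lemma).** *Suppose the MDP is $\omega$-linear with $\zeta(\omega)\le1/4$. For any policy, initial state, and level $\ell$, let*

$$D=1+\mathbb S[|Pv-v|],\qquad b_i=s_\ell\,\mathbb S\big[\mathbf 1_{\ell,i}\,\psi(J_\ell+\eta_\ell)\big].$$

*Then $\|b\|_2\le CD$ and $\|b\|_1\le C\sqrt d\,D$.*

Here $b_i$ is the error that a trajectory accumulates in cell $i$ when jump probabilities are mispredicted according to $\psi$. The bound on $\|b\|_2$ is free of both $d$ and $H$, and it pairs with the $L_2$ norm in (3). The proof is in Appendix C.

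## 5 Jump-Weighted Least-Squares Value Iteration

### 5.1 Splitting a Backup into Jumps

For $1\le\ell<L$, define the *ring*

$$B_{\ell,i}=\{y:\ |i_{\ell-1}(y)-\lfloor i/2\rfloor|\le1,\ \ |i_\ell(y)-i|\ge2\}.$$

Define $B_{L,i}$ by the first condition alone. This construction is borrowed from the interaction lists of Greengard and Rokhlin (1987).

For fixed $x$, the sets $\{y:|i_\ell(y)-i_\ell(x)|\le1\}$ decrease with $\ell$ and equal $\mathcal X$ at $\ell=0$. Hence the rings $B_{\ell,i_\ell(x)}$, $1\le\ell\le L$, partition $\mathcal X$. On $B_{\ell,i}$ we have $|i_\ell(y)-i|\le3$. Thus rings of one level with indices congruent modulo $7$ are disjoint, and the test functions

$$g^0_{\ell,i}=\mathbf 1_{B_{\ell,i}},\qquad g^1_{\ell,i}=\frac{v-is_\ell}{4s_\ell}\mathbf 1_{B_{\ell,i}}$$

are bounded by $1$. With $i=i_\ell(x)$ in each summand,

$$Pv(z)=v(x)+\sum_{\ell=1}^L\Big[4s_\ell\,Pg^1_{\ell,i}(z)-(v(x)-is_\ell)\,Pg^0_{\ell,i}(z)\Big].\tag{4}$$

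### 5.2 Learning the Jump Weights

To *sample with weight $f$* means to compute the design (2) and draw $M$ fresh next states at each core pair. We write $\widehat P$ for the resulting empirical averages. Let $c_0\le1/10$ be a small universal constant.

**Algorithm 1: LowerEstimate$(v,\kappa,\delta)$**

Clip $v$ to $[0,1]$. Set $\beta=c_0\kappa/(\sqrt dL)$, $\iota=\log(34H^2u_{\mathcal C}/\delta)$, and $M=\lceil36H\iota/\beta^2\rceil$.

For each $1\le\ell\le L$ and each residue $j$ modulo $7$, let $Z=\{z:i_\ell(x)\equiv j\}$ and $B=\bigcup_{i\equiv j}B_{\ell,i}$. If $Z$ is nonempty, do the following on $Z$.

1. Set $F=1+\eta_\ell$. Repeat $L$ times: sample with weight $F$, then set $F\leftarrow(\Pi\widehat P\mathbf 1_B+F/4)_++\eta_\ell$.
2. Sample with weight $f_\ell=\psi(F)$, and call the design $\rho$. For each $i\equiv j$, compute $\Pi\widehat Pg^0_{\ell,i}$, $\Pi\widehat Pg^1_{\ell,i}$, and
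$$m_{\ell,i}=\sum_z\rho(z)\,\frac{2\widehat Pg^0_{\ell,i}(z)+h}{F(z)}.$$

Substitute the fits from step 2 into (4) to get $\widetilde Pv$. Return $\underline Pv=\widetilde Pv-e$, where

$$e(z)=5\beta\sum_{\ell=1}^Ls_\ell f_\ell(z)\Big(1+\sqrt{6d\,m_{\ell,i_\ell(x)}}\Big).$$

**Proposition 5.1.** *Let $v:\mathcal X\to[0,1]$ and $\kappa\in(0,1]$. LowerEstimate uses $\widetilde O(d^2H/\kappa^2)$ queries. If the MDP is $\omega$-linear with $\zeta(\omega)\le\beta/2$, then with probability at least $1-\delta$, for all policies and initial states,*

$$\underline Pv\le Pv\qquad\text{and}\qquad\mathbb S[Pv-\underline Pv]\le\kappa\big(1+\mathbb S[|Pv-v|]\big).$$

The proof is in Appendix D.

### 5.3 The Complete Algorithm

**Algorithm 2: JWLS-VI$(\varepsilon,\delta)$**

Replace $r$ by $(1+r)/(2H)\in[0,h]$. Set $I=\lceil\log_2(2H/\varepsilon)\rceil$, $K=\lceil8H\rceil$, and $\delta'=\delta/(I(K+1))$. Start with $v_0=\bar v=0$ and any deterministic policy $\pi$.

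For $\Delta=1,\frac12,\dots,2^{1-I}$, run the following epoch.

1. Set $\bar Q=\text{LowerEstimate}(\bar v,\Delta/64,\delta')$.
2. For $k=0,\dots,K-1$, put $u_k=(v_k-\bar v)/\Delta$ and
$$Q_k=r+\gamma\big(\bar Q+\Delta\cdot\text{LowerEstimate}(u_k,1/64,\delta')\big),\qquad v_{k+1}=\max\{v_k,\max_aQ_k\}.$$
Wherever $v_{k+1}(x)>v_k(x)$, reset $\pi(x)$ to a maximizing action.
3. Set $\bar v\leftarrow\frac1K\sum_{k<K}v_k$, then $v_0\leftarrow v_K$.

Return $\pi$.

**Theorem 5.2 (Guarantee of JWLS-VI).** *For $\varepsilon\in(0,H]$, JWLS-VI makes $\widetilde O(d^2H^3/\varepsilon^2+d^2H^2)$ queries. Its stationary deterministic output has loss at most $\varepsilon$, with probability at least $1-\delta$, on every $\omega$-linear MDP satisfying*

$$C\sqrt d\,HL\,\zeta(\omega)\le\varepsilon.$$

The threshold matches Theorem 4.2 up to logarithms for all profiles at once. For $\varepsilon\le\sqrt H$, the query count also matches, up to logarithms, the $\Omega(d^2H^3/\varepsilon^2)$ lower bound for exactly linear MDPs (Weisz et al., 2022).

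**Corollary 5.3.** *Fix a row of Table 1. On MDPs in that row, JWLS-VI succeeds whenever $CL\mathcal E\le\varepsilon\le H$. For $d\ge4$, every $N$-query algorithm loses at least $c\min\{H,\mathcal E/\sqrt{\log(N+H)}\}$, with probability at least $3/4$, on one of them.*

Both statements are proved in Appendix E.

## 6 Conclusion

Weighting reduces bias as well as noise, and the single profile $\psi$ determines by how much. The variance corresponds to the square root of a jump probability, while tolerance to model error calls for its $3/4$ power. We leave open the logarithmic gaps, the additive $d^2H^2$ term, and whether jump weights help in deep RL.

## A Proof of Proposition 4.1

Let $t=1/(6R)$ and $\theta=\min\{\nu/5,h/(2t)\}$. The states are $o,o',+,-$ and the actions are $a=\pm1$. States $\pm$ are absorbing with reward $\pm1$, and other rewards vanish. Set

$$P(o|o,a)=\gamma,\qquad P(\pm|o,a)=h/2\pm at\theta,\qquad P(\pm|o',a)=1/2\mp a\theta.$$

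Use $\phi(x,a)=(e_x,at_x)$, where $t_o=t$, $t_{o'}=1$, and $t_\pm=0$. Reversing the sign of $\theta$ at $o'$ gives a linear MDP. Its $L_\infty$ distance from $P$ is $2\theta/(1/2-\theta)\le\nu$.

The regression has one intercept per state and a common slope. Since $G$ is invertible, every state has positive design mass. The backups at $\pm$ are fitted exactly, so $v_k(+)>v_k(-)$ for $k\ge1$. Put

$$I_x=\min_{b\in\mathbb R}\sum_a\rho(x,a)f(x,a)^{-2}(at_x-b)^2.$$

Eliminating the intercepts gives $(G^{-1})_{55}=1/(I_o+I_{o'})$, and the slope fitted at iteration $k$ is

$$\gamma\theta\,\big(v_{k-1}(+)-v_{k-1}(-)\big)\,\frac{I_o-I_{o'}}{I_o+I_{o'}}.$$

Since $2e_5=\phi(o',1)-\phi(o',-1)$, (2) implies $(G^{-1})_{55}\le10\max f^2$. Also $I_o\le t^2/\min f^2$. Thus $I_o/(I_o+I_{o'})\le10/36<1/2$. The slope is therefore zero for $k=1$ and negative afterwards.

So the output plays $-1$ at $o$ for its first $K-1$ steps, although $+1$ is optimal. It loses at least

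$$4\gamma t\theta H\sum_{j=0}^{K-2}\gamma^{2j}\ge\tfrac43(1-e^{-2})\,t\theta H^2\ge t\theta H^2=\min\{\nu H^2/(30R),H/2\}.\qquad\blacksquare$$

## B Proof of Theorem 4.2

**Step 1: Choosing the scale.** Assume $\zeta(\omega)>0$. Let $u=k_0^2h$ attain $\zeta(\omega)$, with $1\le k_0\le\min\{d,\sqrt H\}$. Put $k=\max\{1,\lfloor k_0/4\rfloor\}$ and $\tau=2k^2h$. Then $k\le d/4$, $\tau\le1$, and $\tau/u\in[1/32,2]$. Since $\omega$ and $\psi$ are profiles,

$$\omega(\tau)/\psi(\tau)\ge\zeta(\omega)/32.\tag{5}$$

Let $A=\lceil8(N+H)\rceil$, $m=\lfloor d/(2k)\rfloor-1\ge d/(6k)$, and $\alpha=2\sqrt{\log A/m}$. There are unit vectors $\xi_1,\dots,\xi_A\in\mathbb R^m$ with $|\langle\xi_a,\xi_{a'}\rangle|\le\alpha$ for $a\ne a'$. Indeed, by Hoeffding's inequality, normalized random sign vectors fail with probability at most $A(A-1)e^{-m\alpha^2/2}<1$. Set

$$\lambda=\min\{1/(4k),\ \omega(\tau)/(\alpha\tau)\}.$$

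**Step 2: The instances.** The states are $0,\dots,2k$, and both endpoints are absorbing. The reward is $1$ at $2k$ and zero elsewhere. Each interior state $x$ has a hidden *special* action $a_x$. From $x$, the chain stays put with probability $1-\tau$, and

$$P(x\pm1|x,a)=\tfrac\tau2\big(1\pm\lambda\mathbf 1\{a=a_x\}\big).$$

Use features $(e_x,e_x\otimes\xi_a)$ in the interior and $(e_x,0)$ at the endpoints. They do not depend on the special actions. Their dimension is $2k+1+(2k-1)m\le d$, and we pad with zeros.

Replacing $\mathbf 1\{a=a_x\}$ by $\langle\xi_a,\xi_{a_x}\rangle$ defines a stochastic linear kernel $P^\circ$. It agrees with $P$ except on the moves, which have probability $\tau$. On the moves,

$$|P^\circ/P-1|\le\min\{1/4,\ \omega(\tau)/\tau\}.\tag{6}$$

An event of probability $u'$ therefore has error at most $\omega(\tau)\min\{u'/\tau,1\}\le\omega(u')$. So every instance is $\omega$-linear.

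**Step 3: The gain from special actions.** In the null MDP, where $\lambda=0$, all policies have the same value $v^0$. This value is nondecreasing in $x$, because a path from $x$ must pass through $x+1$ to be rewarded. Hence $r+\gamma Pv^0\ge v^0$ in every instance, with equality at nonspecial actions, and every policy satisfies $v_\pi\ge v^0$.

The function $v_*$ is the same in all instances. Let $\Gamma=\max_x(v_*-v^0)(x)$, attained at $x_0$.

Start the null chain at $k$. Let $T$ be its absorption time and $n$ its number of moves. Then $\mathbb En=k^2$ and $\mathbb ET=k^2/\tau=H/2$, so $\mathbb E\gamma^T\ge1/2$. By symmetry, the exit side is independent of $(T,n)$. Always playing the special action multiplies the probability of a path ending at $2k$ by

$$(1+\lambda)^k(1-\lambda^2)^{(n-k)/2}\ge1+\lambda k-\lambda^2n.$$

Consequently,

$$\Gamma\ge\tfrac H2\big(\lambda k/2-\lambda^2k^2\big)\ge H\lambda k/8.$$

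**Step 4: Special actions are rarely found.** Draw the $a_x$ independently and uniformly. Run the algorithm, and then run its output $\pi$ from $x_0$. Let $T^*$ be the first time $\pi$ plays a special action. The Bellman residual of $v^0$ vanishes before $T^*$, so

$$0\le v_\pi(x_0)-v^0(x_0)\le\Gamma\,\mathbb E_\pi\gamma^{T^*}.$$

Couple the whole experiment with one in the null MDP until a special action is first queried or played. The null experiment is independent of the $a_x$. Hence some query is special with probability at most $N/A$. For each $t$, the probability that no query is special and $T^*=t$ is at most $1/A$. Therefore

$$\mathbb E[v_\pi(x_0)-v^0(x_0)]\le\Gamma(N+H)/A\le\Gamma/8.$$

By Markov's inequality, the loss is at least $\Gamma/2$ with probability at least $3/4$. The same then holds for some fixed instance.

Finally, $k/\alpha\ge\sqrt{dk/(24\log A)}$ and $\psi(\tau)\ge h^{1/4}\tau^{3/4}=\tau/(2^{1/4}\sqrt k)$. With (5), these give $\lambda k\ge c\min\{1,\zeta(\omega)\sqrt{d/\log A}\}$. $\blacksquare$

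## C Proof of Lemma 4.3

Write $s=s_\ell$.

**Step 1: Jumps out of one cell.** We use the convexity argument behind Doob's upcrossing inequality. Let $\chi$ be the distance to $[is,(i+1)s]$, and choose its subgradient $\chi'$ to vanish on that interval. The quantity

$$\chi(v(y))-\chi(v(x))-\chi'(v(x))\,(v(y)-v(x))$$

is nonnegative. It is at least $s$ when $i_\ell(x)=i$ and $|i_\ell(y)-i|\ge2$. With $\chi_t=\mathbb E\chi(v(x_t))\in[0,1]$, we have

$$\sum_{t\ge0}\gamma^t(\chi_{t+1}-\chi_t)=-\chi_0+h\sum_{t\ge1}\gamma^{t-1}\chi_t\le1.$$

Since $|\chi'|\le1$, every level and cell satisfy

$$s_\ell\,\mathbb S[\mathbf 1_{\ell,i}J_\ell]\le D.\tag{7}$$

**Step 2: Jumps out of all cells.** Choose pairs $z^1,\dots,z^{d'}$, with $d'\le d$, whose features form a maximum-volume basis of the feature span. By Cramer's rule, every feature is a combination of these with coefficients in $[-1,1]$ (Awerbuch and Kleinberg, 2008). Thus the measure $\bar\mu=\sum_j|P^\circ(\cdot|z^j)|$ dominates every row of $|P^\circ|$. Rows of $P-P^\circ$ have $\ell_1$ norm at most $\zeta(\omega)\psi(1)\le1/4$, so $\bar\mu$ has mass at most $5d/4$.

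Call a level-$\ell$ cell *sticky* if it contains a pair with $J_\ell\le1/2$. A sticky cell and its two neighbors together have $\bar\mu$-mass at least $1/4$. Each state belongs to at most three such triples, so each level has at most $15d$ sticky cells.

All nonempty cells at level $0$ are sticky. Hence any pair in a nonsticky level-$\ell$ cell lies in a nonsticky cell of some level $1\le\ell'\le\ell$ whose parent is sticky. There are at most $30d$ such cells at level $\ell'$. In each of them $J_{\ell'}>1/2$, so (7) bounds its discounted occupation time by $2^{\ell'+1}D$. Applying (7) directly to the sticky cells of level $\ell$, we obtain

$$s\,\mathbb S[J_\ell]\le15dD+s\sum_{\ell'=1}^\ell30d\,2^{\ell'+1}D\le135dD.\tag{8}$$

**Step 3: The power $3/4$.** Let

$$t_i=h\,\mathbb S[\mathbf 1_{\ell,i}],\qquad w_i=s\,\mathbb S[\mathbf 1_{\ell,i}(J_\ell+\eta_\ell)]=s\,\mathbb S[\mathbf 1_{\ell,i}J_\ell]+t_i,\qquad W=\sum_iw_i.$$

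There are at most $2/s$ cells, and $\sum_it_i=1$. By (7) and (8), we have $w_i\le2D$, $sW\le4D$, and $W\le136dD$. Since $J_\ell+\eta_\ell\ge h$, Hölder's inequality gives

$$b_i\le(st_i)^{1/4}w_i^{3/4}+w_i/\sqrt d.$$

For the first term, Cauchy–Schwarz and Hölder give

$$\sum_i(st_i)^{1/2}w_i^{3/2}\le\sqrt2\,(2D)^{3/2},\qquad\sum_i(st_i)^{1/4}w_i^{3/4}\le(sW)^{1/4}\sqrt W\le C\sqrt d\,D.$$

For the second, $\sum_iw_i^2/d\le2DW/d\le272D^2$ and $W/\sqrt d\le136\sqrt d\,D$. Both claims follow because $D\ge1$. $\blacksquare$

## D Proof of Proposition 5.1

The algorithm makes at most $7L(L+1)u_{\mathcal C}M=\widetilde O(d^2H/\kappa^2)$ queries.

**Step 1: Noise and bias obey the same bound.** Each test function $g$ is fixed before its samples are drawn, and satisfies $|g|\le\mathbf 1_{B'}$ for its ring or union of rings $B'$. There are at most $17H^2u_{\mathcal C}$ empirical averages. By Bernstein's inequality and a union bound, with probability at least $1-\delta$, each of them satisfies

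$$|\widehat Pg-Pg|(z)\le\sqrt{\frac{2u\iota}M}+\frac{4\iota}{3M}\le\frac\beta2\sqrt{hu}\qquad\text{for all }u\ge\max\{P(B'|z),h\}.\tag{9}$$

The rest of the proof is deterministic on this event. By (1) and Assumption 3.1, for the same $u$,

$$|\widehat Pg-P^\circ g|\le\beta\psi(u)\ \text{ at core pairs},\qquad|Pg-P^\circ g|\le\beta\psi(u)\ \text{ at all pairs}.\tag{10}$$

Note that $P^\circ g$ is linear in $\phi$.

**Step 2: The weights.** Fix a level and residue. Write $\eta=\eta_\ell\ge2h$ and $p=P\mathbf 1_B$. Suppose $F\ge p+\eta$, as holds initially. Then (3), (10), and $\psi(F)\le F$ give

$$|\Pi\widehat P\mathbf 1_B-p|\le\beta(1+\sqrt{2d})F\le F/4.$$

The updated weight therefore lies between $p+\eta$ and $p+\eta+F/2$. Since $2^{-L}(1+\eta)\le h+\eta/2\le\eta$, the final weight satisfies

$$p+\eta\le F\le3(p+\eta).$$

If $\ell<L$, a transition from $Z$ into $B$ changes the cell index by at least $2$, so $p\le J_\ell$ on $Z$. If $\ell=L$, then $p\le1\le\eta$. In both cases,

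$$f_\ell\le6\,\psi(J_\ell+\eta_\ell).\tag{11}$$

**Step 3: The cells share one design.** At the core pairs of the final regression, let $p_i=Pg^0_{\ell,i}$ and $\bar p_i=2\widehat Pg^0_{\ell,i}+h$. Taking $u=p_i+h$ in (9) bounds the sampling error by $(p_i+h)/2$. Hence

$$\max\{p_i,h\}\le\bar p_i\le3p_i+2h.$$

The rings of this residue are disjoint, and there are at most $2^\ell$ of them. Thus $\sum_{i\equiv j}\bar p_i\le3p+2\eta\le3F$. Summing over the seven residues gives

$$\sum_im_{\ell,i}\le21.\tag{12}$$

By (1) and $\bar p_i\le3F$,

$$\psi(\bar p_i)\le\psi(3F)\sqrt{\bar p_i/(3F)}\le f_\ell\sqrt{3\bar p_i/F}.$$

Now apply (10) with $u=\bar p_i$ at the core pairs and $u=F$ at the target pair. For $g\in\{g^0_{\ell,i},g^1_{\ell,i}\}$, (3) yields

$$|\Pi\widehat Pg-Pg|\le\beta f_\ell\big(1+\sqrt{6d\,m_{\ell,i}}\big)\quad\text{on }Z.$$

The two coefficients at level $\ell$ in (4) have absolute sum at most $5s_\ell$. Therefore $|\widetilde Pv-Pv|\le e$, and so $0\le Pv-\underline Pv\le2e$.

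**Step 4: Summing along a trajectory.** Let $b^{(\ell)}$ be the vector in Lemma 4.3. By (11), (12), and Cauchy–Schwarz,

$$\mathbb S[2e]\le60\beta\sum_{\ell=1}^L\Big(\|b^{(\ell)}\|_1+\sqrt{126d}\,\|b^{(\ell)}\|_2\Big)\le C\beta L\sqrt d\,D=Cc_0\kappa D.$$

Choosing $c_0\le1/C$ completes the proof. $\blacksquare$

## E Proofs of Theorem 5.2 and Corollary 5.3

### E.1 Proof of Theorem 5.2

There are $I$ calls to LowerEstimate with $\kappa\ge\varepsilon/(128H)$, and $IK$ calls with $\kappa=1/64$. This gives the query bound. The hypothesis on $\zeta(\omega)$ makes Proposition 5.1 applicable to every call. All calls succeed with probability at least $1-\delta$, and we work on that event.

Values now refer to the rescaled reward and lie in $[0,1]$. Let $\mathsf Rv=r+\gamma Pv-v$, and let $\mathbb S$ follow an optimal policy from an arbitrary state $x_0$. Telescoping gives

$$\mathbb S[\mathsf Rv]=v_*(x_0)-v(x_0).\tag{13}$$

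We prove by induction that each epoch begins with

$$0\le\bar v\le v_0,\qquad\mathsf Rv_0(x,\pi(x))\ge0\ \text{ for all }x,\qquad\mathbb S[|\mathsf R\bar v|]\le\Delta\ \text{ for all }x_0.\tag{14}$$

This holds initially because $\mathsf R0=r\in[0,h]$.

**Step 1: Monotonicity.** By (13) and (14), $v_*-\bar v\le\Delta$. Suppose $\mathsf Rv_k(x,\pi(x))\ge0$ everywhere. Then $v_k\le v_\pi\le v_*$, so $u_k\in[0,1]$ and clipping has no effect. Proposition 5.1 gives

$$Q_k\le r+\gamma Pv_k\le r+\gamma Pv_{k+1}.$$

It follows that $\mathsf Rv_{k+1}(x,\pi(x))\ge0$ for the updated policy, at both changed and unchanged states. Hence $v_k\le v_\pi\le v_*$ throughout the epoch.

**Step 2: Estimation errors.** Let $R_k=\mathbb S[|\mathsf Rv_k|]$. Let $\bar e=P\bar v-\bar Q$ and $e_k=Pu_k-\underline Pu_k$, both nonnegative. We have

$$|P\bar v-\bar v|\le|\mathsf R\bar v|+h,\qquad\Delta(Pu_k-u_k)=\mathsf Rv_k-\mathsf R\bar v+h\Delta Pu_k.$$

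Proposition 5.1 and (14) therefore give

$$\mathbb S[\bar e]\le3\Delta/64,\qquad\Delta\,\mathbb S[e_k]\le(R_k+3\Delta)/64.$$

**Step 3: Averaging halves the residual.** The update rule implies

$$\mathsf Rv_k\le(v_{k+1}-v_k)+\bar e+\Delta e_k,$$

and the right side is nonnegative. Also $\mathbb S[\mathsf Rv_k]\ge0$ by (13), so $R_k\le2\,\mathbb S[(\mathsf Rv_k)_+]$. Hence

$$R_k\le2\,\mathbb S[v_{k+1}-v_k]+(R_k+6\Delta)/32.$$

Average over $k<K$, using $v_K-v_0\le\Delta$ and $K\ge8H$. This gives $\frac1K\sum_kR_k\le14\Delta/31<\Delta/2$. Since $\mathsf R$ is affine, the new $\bar v$ satisfies (14) with $\Delta/2$.

After the last epoch, $v_*-v_\pi\le v_*-\bar v\le2^{-I}\le\varepsilon/(2H)$. Undoing the rescaling multiplies the loss by $2H$. $\blacksquare$

### E.2 Proof of Corollary 5.3

For $L_q$, take $\omega(u)=\nu u^{1-1/q}$. The case $q=1$ also covers $\ell_1$. Substituting $u=k^2h$ gives

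$$\zeta(\omega)=\nu H^{1/q}\max_{1\le k\le\min\{d,\sqrt H\}}k^{1/2-2/q}.$$

Thus $\sqrt dH\zeta(\omega)$ is the listed $\mathcal E$, and Theorem 5.2 gives the upper bound. By (6), the instances of Theorem 4.2 have $L_q$ distance at most $\tau^{1/q}\omega(\tau)/\tau=\nu$, which gives the lower bound.

In the remaining row, $P^\circ$ is stochastic. For either order of the arguments,

$$\sum_y\big(\sqrt P-\sqrt{P^\circ}\big)^2\le\mathrm{KL}\le\chi^2.$$

If the left side is at most $\nu^2$, Cauchy–Schwarz gives the profile $2\nu\sqrt u+\nu^2$. Since $\psi(u)\ge\max\{h,\sqrt{hu}\}$, this profile has $\zeta\le2\nu\sqrt H+\nu^2H$. That is at most $3\nu\sqrt H$ whenever the upper claim is nonvacuous.

For the lower bound, apply Theorem 4.2 with $\omega(u)=\nu\sqrt u/2$, for which $\zeta(\omega)=\nu\sqrt H/2$. By (6), both $\chi^2$ divergences of its instances are at most $\frac43\,\omega(\tau)^2/\tau\le\nu^2$. $\blacksquare$
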